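# Bayes-optimal data-driven shrinkage of the spectral density matrix of a high-dimensional Gaussian time series under symmetric strongly log-concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the dimension $P$ of a time series is proportional to its length $T$, the spectral density matrix cannot in general be estimated consistently, and the accuracy of shrinkage depends on the target. We construct an estimator that takes its targets and weights from the data. It asymptotically attains the Bayes risk, among all estimators, simultaneously for a nonparametric family of priors. The series is Gaussian with a well-conditioned, twice differentiable spectrum, and $P/T$ may have any finite positive limit. The prior for the inverse spectrum is strongly log-concave at the scale of the sampling error, and invariant under relabelling the channels within $T^{o(1)}$ classes. Neither the prior nor the classes need be known. The same holds for estimating the inverse spectral density matrix. The main step needs no symmetry: polynomials of degree $k$ in sample autocovariances come asymptotically within $O(1/k)$ of the Bayes risk. For the data-driven result, neither log-concavity nor symmetry can be dropped.

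**Keywords and phrases:** Empirical Bayes, high-dimensional time series, log-concavity, shrinkage estimation, spectral analysis, U-statistics.

## 1. Introduction

The smoothed periodogram of a short recording with many channels has to be regularized. Shrinkage does so by averaging it with a target. The targets proposed so far include a multiple of the identity [5], a factor model [4] and a vector autoregression [9]. Fiecas and von Sachs [10] used a diagonal target, to respect differences between the autospectra, and estimated the weight by a bootstrap that they validated for fixed dimension. They also suggested block-diagonal targets for known networks, and concluded that the best target is likely to depend on the problem. This leaves two questions. Can the data choose the form of the shrinkage? Can the result be as accurate as any estimator designed for the problem at hand?

For independent observations, Ledoit and Péché [17] and Ledoit and Wolf [18] answered such questions within the class of estimators that keep the sample eigenvectors. Burda and Jarosz [7] treated certain correlated samples, and Bodnar et al. [3] polynomial shrinkage. That class excludes the diagonal target and all entrywise rules. Entrywise rules have been studied as a compound decision problem [25], and under sparsity they have known rates of convergence for spectral matrices [8, 22, 23]. To our knowledge, no estimator has been shown to attain the exact optimal risk when eigenvalue, channel and entrywise structure are present together and unknown, even for independent observations.

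We answer both questions in the empirical Bayes sense of Robbins [20]. Let the series be Gaussian with a smooth, well-conditioned spectrum, and let $P/T\to c\in(0,\infty)$. Put a Gaussian weight on the inverse spectrum, and modify it by any convex constraints and penalties that treat channels of the same class alike. There may be $T^{o(1)}$ classes. Our estimator is told nothing about this prior. Yet no estimator, even one that knows the prior, can improve on its risk by a fixed amount on a set of spectra of non-vanishing prior probability.

The obstacle is that the Bayes estimator is an integral over at least order $P^2$ variables, against a potential of arbitrary form. We show that it can be replaced by a polynomial whose degree does not depend on the dimension or the potential. Symmetry then leaves few coefficients, and a short validation sample determines them.

The closest work concerns random matrices. Semerjian [21] computed optimal equivariant polynomials of fixed degree for additive matrix denoising, letting the dimension grow before the degree. Related results cover rank-one signals [19] and combinations of entrywise and spectral denoisers [26]. Jekel [13] showed that conditional expectations in uniformly convex matrix models are asymptotically trace polynomials, assuming that the gradient of the potential is of this kind. Our degree bound needs neither a formula for the potential nor any invariance. Its central inequality adapts the local-to-global argument of Kaufman and Oppenheim [14] and Alev and Lau [2], and was suggested by a monotonicity formula of Klartag and Putterman [15].

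Section 2 constructs the estimator, and Section 3 describes the priors. Section 4 states the results, which are discussed in Section 5. All proofs are in the Appendix.

## 2. Shrinkage estimators for the spectral density matrix

### 2.1. The block autocovariance matrices

Let $X(1),\dots,X(T)$ be a segment of a centred stationary Gaussian series in $\mathbb R^P$, where $P/T\to c\in(0,\infty)$. Write

$$\Gamma_h=\mathbb E X(t+h)X(t)^\top,\qquad f(\omega)=\sum_h\Gamma_he^{-2\pi ih\omega},\qquad \Theta(\omega)=f(\omega)^{-1}=\sum_h\Theta_he^{-2\pi ih\omega}.$$

Fix $\kappa>1$, and let $\mathcal F$ be the set of spectra with

$$\kappa^{-1}I\preceq\Theta(\omega)\preceq\kappa I,\qquad \|\Theta''(\omega)\|_{\rm op}\le\kappa\quad\text{for all }\omega .$$

The function to be estimated, $\Phi$, is either $f$ or $\Theta$. The latter determines the partial coherences. With $\|\cdot\|$ the Hilbert–Schmidt norm, the risk is the mean integrated squared error per channel:

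$$R(\delta,f)=\mathbb E_f|\delta-\Phi|^2,\qquad |A|^2=\frac1P\int_0^1\|A(\omega)\|^2d\omega .$$

Set

$$n=\lfloor\log T\rfloor,\qquad m=\lfloor\sqrt n\rfloor,\qquad L=\lceil T^{3/4}\rceil,\qquad \ell=\lfloor T/(n+m)\rfloor-L .$$

Let the taper $w_\ell(t)$ equal $\sin(\pi t/2L)$ on $[0,L]$, one on $[L,\ell]$, $\cos(\pi(t-\ell)/2L)$ on $[\ell,\ell+L]$, and zero elsewhere. We cut the series into $n+m$ segments and fold each onto a circle, as in smooth periodization [24]. With $t_b=(b-1)(\ell+L)$, put

$$Y_b(t)=w_\ell(t)X(t_b+t)+w_\ell(t+\ell)X(t_b+t+\ell),\qquad t=1,\dots,\ell, \tag{1}$$

omitting terms of weight zero. Reading time modulo $\ell$, the autocovariances of block $b$ are

$$S^{(b)}_h=\frac1\ell\sum_{t=1}^{\ell}Y_b(t+h)Y_b(t)^\top .$$

The first $n$ blocks give the targets, and the last $m$ give the weights.

### 2.2. The shrinkage targets

Write $(n)_r=n(n-1)\cdots(n-r+1)$. A *block polynomial of degree at most $k$* is a linear combination of the statistics

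$$Z_{h_1,\dots,h_r}(u_1,v_1,\dots,u_r,v_r)=\frac1{(n)_r}\sum_{\substack{b_1,\dots,b_r\le n\\ \text{distinct}}}\ \prod_{s=1}^rS^{(b_s)}_{h_s}(u_s,v_s),$$

where $0\le r\le k$, $0\le h_s<n$, and $u_s,v_s$ are channels.

Let $\mathcal A$ be a partition of the channels into classes, and let $\mathfrak S(\mathcal A)$ be the group of permutations that preserve each class. A *pattern* $\mathcal O$ is an orbit of this group on $\{1,\dots,P\}^{2r+2}$. It records the class of each index and which indices coincide. Each pattern and choice of lags gives a target matrix

$$\Xi(i,j)=\sum_{(i,j,u_1,v_1,\dots,u_r,v_r)\in\mathcal O}Z_{h_1,\dots,h_r}(u_1,v_1,\dots,u_r,v_r), \tag{2}$$

where the sum is over the $u_s$ and $v_s$.

The targets of degree zero span, among other matrices, the identity. Degree one adds the averaged autocovariances, their diagonals and their blocks, which are the ingredients of diagonal and block-diagonal shrinkage. Higher degrees add matrix products, entrywise products and mixtures of the two.

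Let $\mathcal S_k(\mathcal A)$ be the space of functions $\sum_{|h|<n}A_he^{-2\pi ih\omega}$ in which each $A_h$ is a real linear combination of the targets (2) with $r\le k$.

### 2.3. The shrinkage weights

Choose a degree $k$ and a nonempty list $\mathfrak A$ of partitions, each with at most $K$ classes, such that

$$1\le k\le m,\qquad k\log K=o(\log T). \tag{3}$$

The list may consist of one known partition, or of all partitions with at most $K$ classes. Any $K=T^{o(1)}$ is compatible with some $k\to\infty$. The procedure is as follows.

1. For $b=1,\dots,m$, compute the smoothed periodogram
$$\tilde f_b(\omega)=\sum_{|h|<n}(1-|h|/n)\,S_h^{(n+b)}e^{-2\pi ih\omega}.$$
2. If $\Phi=f$, let $\tilde\Phi=\tilde f_1$. If $\Phi=\Theta$, let
$$\tilde\Phi=m^{-1/2}\sum_{s=0}^m\prod_{b=1}^s\big(I-m^{-1/2}\tilde f_b\big).$$
3. Find the element of $\mathcal S=\bigcup_{\mathcal A\in\mathfrak A}\mathcal S_k(\mathcal A)$ nearest to $\tilde\Phi$ in the norm $|\cdot|$. Break ties by a fixed ordering of $\mathfrak A$.
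4. At each frequency, project the result onto the Hermitian positive semidefinite matrices. This gives $\hat\Phi$.

The pilot $\tilde\Phi$ is very noisy, but it is nearly unbiased and only a few of its projections matter. Sample splitting is used in a similar way for covariance eigenvalues in [1, 16].

## 3. Convex models for the spectral density matrix

Fix $a>0$, which may be arbitrarily small. We consider priors $\pi$ supported in $\mathcal F$ that satisfy the following conditions.

**(C) Strong log-concavity.** On some affine space of trigonometric matrix polynomials of finite degree, $\Theta$ has a density proportional to

$$\exp\Big\{-\frac{aT}2\sum_h(1+h^2)\|\Theta_h\|^2-V(\Theta)\Big\},$$

where $V$ is convex with values in $(-\infty,\infty]$. The affine space, the degree and $V$ may depend on $T$ in any way.

**(S) Symmetry.** For some $\mathcal A\in\mathfrak A$, the prior is invariant under $\Theta\mapsto\sigma\Theta\sigma^\top$ for all $\sigma\in\mathfrak S(\mathcal A)$.

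Call this family $\Pi_T$. The Gaussian factor lets a coefficient fluctuate on the scale $T^{-1/2}$. This is the scale of its sampling error, and also of a typical entry of a matrix of bounded operator norm.

Besides the convex constraints that define $\mathcal F$, the function $V$ can combine any of the following:

- eigenvalue penalties $P\int\operatorname{tr}v(\Theta(\omega))\,d\omega$ with $v$ convex;
- entrywise terms, such as lasso and group lasso penalties or sign constraints;
- upper bounds on the autospectra, or prescribed values of $\Theta_{ii}(\omega)$, that vary between classes;
- upper bounds on partial coherences, or conditional independence between classes;
- the constraint that $\Theta$ lie in the convex hull of the relabellings of a given function.

The last example is specified by order $P^2$ numbers, so we are not fitting a model with a few hyperparameters.

## 4. Theoretical validity of the shrinkage estimates

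All results assume the Gaussian setting of Section 2.1 and condition (3). Constants depend only on $\kappa$, $a$ and $c$. The first result says that estimating the weights and the partition costs nothing asymptotically. It involves no prior.

**Theorem 4.1.** *Uniformly over $f\in\mathcal F$,*

$$R(\hat\Phi,f)\le\mathbb E_f\min_{A\in\mathcal S}|A-\Phi|^2+o(1).$$

The second says that polynomials of bounded degree extract almost all the information in the data. It involves no symmetry.

**Theorem 4.2.** *There is a constant $C$ with the following property. Fix $k$, let $\pi$ satisfy (C), and let $\varphi:\mathcal F\to[-1,1]$ be measurable. Then some block polynomial of degree at most $k$, truncated to $[-1,1]$, has mean squared error under $\pi$ at most*

$$\mathbb E\operatorname{var}\big(\varphi\mid X(1),\dots,X(T)\big)+C/k+o(1),$$

*uniformly in $\pi$ and $\varphi$.*

Our main result compares $\hat\Phi$ with arbitrary estimators.

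**Theorem 4.3.** *Let $\Phi$ be $f$ or $f^{-1}$, and put*

$$\Delta_T=\sup_{\pi\in\Pi_T}\ \sup_\delta\int\big(R(\hat\Phi,f)-R(\delta,f)\big)_+\,d\pi(f),$$

*where $\delta$ ranges over all measurable estimators. For fixed $k$, $\limsup_T\Delta_T\le C/k$. If $k\to\infty$, then $\Delta_T\to0$, and in particular*

$$\sup_{\pi\in\Pi_T}\Big\{\int R(\hat\Phi,f)\,d\pi-\inf_\delta\int R(\delta,f)\,d\pi\Big\}\longrightarrow0 .$$

Because of the positive part, a competitor gains nothing by sacrificing some spectra in favour of others. The integral defining $\Delta_T$ is linear in $\pi$. The theorem therefore extends to all mixtures of priors in $\Pi_T$, including hierarchical priors with random classes, which need not be log-concave.

Finally, the optimal risk does not vanish in general, and neither condition can be omitted. Call the expression in braces the *regret*.

**Proposition 4.4.** *There is $\varepsilon>0$ such that, for all large $T$:*

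1. *some prior in $\Pi_T$ has Bayes risk at least $2\varepsilon$;*
2. *every estimator has regret at least $\varepsilon$ under some prior satisfying (C);*
3. *every estimator has regret at least $\varepsilon$ under some prior on $\mathcal F$ that is invariant under all permutations.*

## 5. Discussion

For the models of Section 3, the choice of a shrinkage target can be left to the data with no asymptotic loss, at every ratio of dimension to length. The diagonal target of [10] corresponds to the first degree of a hierarchy that reaches the Bayes risk. Constant spectra are allowed, so the results also cover covariance and precision matrices of independent Gaussian observations.

The optimality is relative to priors, and we make no minimax claim. The priors do not describe networks with a few strong edges in unknown positions, or $P$ unrelated autospectra. For fixed $k$ and a given partition, the least squares fit takes polynomial time, whereas a direct search over all partitions takes exponential time. The tuning sequences were chosen to keep the proofs short. The resulting convergence is slow, and we have not studied finite-sample performance.

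## Appendix: Proofs

Throughout, $C_k$ may also depend on $k$, and all $o(1)$ terms are uniform in $f$, $\pi$ and the competing estimator. On $\mathcal F$, the first two derivatives of $f$ and $\Theta$ are bounded in operator norm. Parseval's identity gives

$$\sum_hh^4\big(\|\Gamma_h\|^2+\|\Theta_h\|^2\big)\le CP. \tag{4}$$

In the *block model*, $Y_1,Y_2,\dots$ are independent given $f$. Each is a centred Gaussian series on $\mathbb Z/\ell\mathbb Z$ with autocovariances

$$\mu_h=\sum_{j\in\mathbb Z}\Gamma_{h+j\ell}.$$

Its covariance matrix is block circulant with Fourier blocks $f(j/\ell)$, so its eigenvalues lie in $[\kappa^{-1},\kappa]$. We first bracket the observed series between two such models. Circulant brackets were used for univariate series in [11].

**Lemma A.1.** *The blocks (1) are within $O(T^{-1/8})$, in total variation, of $n+m$ blocks of the block model. Conversely, a fixed linear function of $n^+=n+m+3$ blocks of the block model is within $O(T^{-1/8})$ of $(X(1),\dots,X(T))$.*

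*Proof.* Put $\eta_h=\min(1,h^2/L^2)$. The taper is $(\pi/2L)$-Lipschitz, and $\sum_jw_\ell(t+j\ell)^2=1$ with at most two nonzero terms. Hence

$$\sum_jw_\ell(t+h+j\ell)w_\ell(t+j\ell)=1-\frac12\sum_j\{w_\ell(t+h+j\ell)-w_\ell(t+j\ell)\}^2=1-O(\eta_h). \tag{5}$$

The left side is the coefficient of $\Gamma_h$ in the covariance of $Y_b(t+h)$ and $Y_b(t)$. Two times at distance $|h|$ in different segments are each within $|h|$ of a zero of their taper, so the product of their weights is $O(\eta_h)$. The covariance matrix of the blocks (1) therefore differs from the desired one by

$$\sum_hE_h\otimes\Gamma_h, \tag{6}$$

where each column of the scalar matrix $E_h$ has at most three nonzero entries, all $O(\eta_h)$.

For the converse, let $\ell'=\ell-L$. Extend independent blocks periodically, and set

$$X'(t)=\sum_{b\in\mathbb Z}w_{\ell'}(t-b\ell')Y_b(t),\qquad 1\le t\le T.$$

For large $T$ this uses at most $n^+$ blocks. The covariance of $X'(s)$ and $X'(t)$ is

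$$\Big\{\sum_bw_{\ell'}(s-b\ell')w_{\ell'}(t-b\ell')\Big\}\sum_{h\equiv s-t\ (\mathrm{mod}\ \ell)}\Gamma_h .$$

For $h=s-t$, the factor in braces is $1-O(\eta_h)$ by (5). The factor vanishes unless $s$ and $t$ lie in the support of one taper, an interval of length $\ell$. In that case their distances to opposite ends of the interval sum to $\ell-|s-t|$, which is at most $|h|$ for every other $h$ in the sum. For those $h$ the factor is $O(\eta_h)$. So the error again has the form (6).

By (4) and the Cauchy–Schwarz inequality, the Hilbert–Schmidt norm of (6) is at most

$$C\sqrt T\sum_h\eta_h\|\Gamma_h\|\le C\sqrt{PT}\,L^{-3/2}=O(T^{-1/8}).$$

The desired covariance matrices are at least $\kappa^{-1}I$, so the Kullback–Leibler divergences are $O(T^{-1/4})$. Pinsker's inequality completes the proof. ∎

Let $\mathcal H$ be the space of sequences $v=(v_h)_{h\in\mathbb Z/\ell\mathbb Z}$ of real matrices with $v_{-h}=v_h^\top$. Taking $|h|\le\ell/2$, put

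$$\|v\|_s^2=\sum_h(1+h^2)^s\|v_h\|^2 .$$

We use the same notation for sequences on $\mathbb Z$. Gradients and tensor norms refer to $\|\cdot\|=\|\cdot\|_0$.

Let $\Sigma(v)$ be the block matrix $(v_{s-t})_{s,t}$, and let $p_\mu$ be the density of $N(0,\Sigma(\mu))$. Let $M$ be the operator on $\mathcal H$ that multiplies the discrete Fourier transform of $v$ at $j/\ell$ by $f(j/\ell)$ on both sides. Then $\kappa^{-2}\preceq M\preceq\kappa^2$. Write $\mathcal G_j=\sigma(Y_1,\dots,Y_j)$.

**Lemma A.2.** *In the block model the following hold.*

*(a) The autocovariance sequence $S$ of one block has mean $\mu$ and covariance $\mathsf C=2M/\ell$. The tensors $z=\nabla_\mu p_\mu/p_\mu=\mathsf C^{-1}(S-\mu)$ and $z'=\nabla_\mu^2p_\mu/p_\mu$ are centred. Their covariance operators are bounded by $C\ell$ and $C\ell^2$.*

*(b) Under (C), the prior and every posterior given $\mathcal G_j$ satisfy, for smooth $F$,*

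$$\operatorname{var}F(\Theta)\le\frac1{aT}\mathbb E\|\nabla F\|_{-1}^2,\qquad \operatorname{var}F(\mu)\le\frac CT\mathbb E\|\nabla F\|_{-1}^2 . \tag{7}$$

*(c) Under (C), with $\rho=C/n$,*

$$\mathbb E\{\mathbb E(d\mid\Theta,\mathcal G_{j-1})^2\}\le\rho\,\mathbb Ed^2\quad\text{whenever }d\in L^2(\mathcal G_j),\ \ \mathbb E(d\mid\mathcal G_{j-1})=0. \tag{8}$$

*Proof.* (a) For a block $y$ we have $\langle v,S\rangle=\ell^{-1}y^\top\Sigma(v)y$ and $\|\Sigma(v)\|^2=\ell\|v\|^2$. The formulas for $\mathsf C$ and $z$ are then the usual Gaussian ones.

Differentiating $p_\mu$ in direction $v$ amounts to applying $\frac12\langle\Sigma(v),\nabla_y^2\rangle$. Let $Jv=\Sigma(\mu)^{-1/2}\Sigma(v)\Sigma(\mu)^{-1/2}$, so that $\|J\|_{\rm op}\le\kappa\sqrt\ell$. For $u\in\mathcal H^{\otimes2}$,

$$\langle u,z'\rangle=\tfrac14\big\langle J^{\otimes2}u,\ \mathrm{He}_4(\Sigma(\mu)^{-1/2}y)\big\rangle,$$

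where $\mathrm{He}_4$ is the fourth Hermite tensor. This is centred, with second moment at most $(4!/16)\kappa^4\ell^2\|u\|^2$.

(b) The inverse of $\Sigma(\mu)$ is linear in $\Theta$, so the likelihood is log-concave in $\Theta$. Every posterior therefore satisfies (C). The first bound is the Brascamp–Lieb inequality [6]: a law whose potential is $\alpha$-strongly convex in a Euclidean norm has Poincaré constant at most $1/\alpha$ in that norm.

The differential of $\Theta\mapsto f$ is $A\mapsto-fAf$. It is bounded for $\|\cdot\|_1$, because $f$ and $f'$ are bounded in operator norm. The map $f\mapsto\mu$ is bounded for $\|\cdot\|_1$ by Cauchy–Schwarz, because

$$\sum_j\{1+(h+j\ell)^2\}^{-1}\le C(1+h^2)^{-1},\qquad |h|\le\ell/2 .$$

The chain rule gives the second bound.

(c) Fix $Y_1,\dots,Y_{j-1}$. For a bounded function $d$ of $Y_j$, let $F(\mu)=\mathbb E_\mu d$. By (a), $\|\nabla F\|^2=\|\mathbb E_\mu dz\|^2\le C\ell\,\mathbb E_\mu d^2$. Now apply (7) to the posterior and use $\ell/T\le1/n$. The resulting variance bound extends to $L^2$ by approximation. ∎

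The next lemma is the central step. For a bounded symmetric kernel $\psi$ of $k$ blocks, let $U_\psi$ be its average over all $k$-subsets of $Y_1,\dots,Y_n$. Write $\mathcal M_j(\varphi)=\mathbb E\operatorname{var}(\varphi\mid\mathcal G_j)$.

**Lemma A.3.** *Let $Y_1,Y_2,\dots$ be independent and identically distributed given $\Theta$, and suppose that (8) holds for all $j$ with $\rho<1$. For any square-integrable $\varphi=\varphi(\Theta)$ and $1\le k<n$,*

$$\mathcal M_{j-1}(\varphi)-\mathcal M_j(\varphi)\le\rho\operatorname{var}\varphi, \tag{9}$$

$$\inf_\psi\mathbb E(U_\psi-\varphi)^2\le\mathcal M_n(\varphi)+\frac{13\rho n}{(k+1)(1-\rho)^n}\operatorname{var}\varphi . \tag{10}$$

*Proof.* Step 1: Let $\varphi_j=\mathbb E(\varphi\mid\mathcal G_j)$ and $d=\varphi_j-\varphi_{j-1}$. By (8),

$$\mathbb Ed^2=\mathbb E\{(\varphi-\mathbb E\varphi)\,\mathbb E(d\mid\Theta,\mathcal G_{j-1})\}\le(\rho\operatorname{var}\varphi\cdot\mathbb Ed^2)^{1/2}.$$

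This proves (9).

Let $\xi$ be the residual of $\varphi_n$ after orthogonal projection onto the closure of the space of the $U_\psi$. The left side of (10) equals $\mathcal M_n(\varphi)+\mathbb E\xi^2$. Put

$$\xi_j=\mathbb E(\xi\mid\mathcal G_j),\qquad H_j=\mathbb E\xi_j^2,\qquad D_j=H_j-H_{j-1}.$$

Each $\xi_j$ is symmetric in its arguments. By exchangeability, $\mathbb E\{\xi\,\psi(Y_1,\dots,Y_k)\}=\mathbb E\,\xi U_\psi=0$ for every $\psi$. Hence $H_k=0$.

Step 2: We show that $H_j$ must then grow quickly. Fix $2\le j\le n$ with $H_{j-1}>0$. For $i\le j$, let $\xi^{(i)}$ be $\xi_{j-1}$ evaluated on the first $j$ blocks with block $i$ omitted. Let $\bar\xi$ be the average of the $\xi^{(i)}$. Then $\mathbb E\xi_j\bar\xi=H_{j-1}$.

The differences $\xi^{(j)}-\xi_{j-2}$ and $\xi^{(j-1)}-\xi_{j-2}$ are centred given $\mathcal G_{j-2}$. They are independent and identically distributed given $(\Theta,\mathcal G_{j-2})$. By (8) and exchangeability,

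$$\mathbb E\,\xi^{(i)}\xi^{(i')}\le H_{j-2}+\rho D_{j-1},\qquad i\ne i'.$$

Consequently

$$H_{j-1}^2\le H_j\,\mathbb E\bar\xi^2\le H_j\Big\{H_{j-1}-\frac{j-1}j(1-\rho)D_{j-1}\Big\}.$$

Dividing by $H_jH_{j-1}$ and rearranging gives

$$\frac{jD_j}{H_j}\ge(1-\rho)\frac{(j-1)D_{j-1}}{H_{j-1}}.$$

At the first index with $H_j>0$, the left side equals $j$, which is at least $k+1$. From there up to $n$ it is thus at least $\beta=(k+1)(1-\rho)^n$. It follows that

$$H_{j-1}\le e^{-\beta/n}H_j,\qquad 1\le j\le n. \tag{11}$$

Step 3: Orthogonality of martingale increments and (9) give

$$H_n=\mathbb E\,\xi\varphi_n\le(\rho\operatorname{var}\varphi)^{1/2}\sum_{j=1}^nD_j^{1/2}.$$

Starting from $n$, split the indices into consecutive groups of length $\lceil n/\beta\rceil\le2n/\beta$. By (11), the sum of the $D_j$ in group $i=0,1,\dots$ is at most $e^{-i}H_n$. Hence

$$\sum_jD_j^{1/2}\le\frac{(2nH_n/\beta)^{1/2}}{1-e^{-1/2}}.$$

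Since $2(1-e^{-1/2})^{-2}<13$, we obtain (10). ∎

The kernels in Lemma A.3 are arbitrary functions of long blocks. We now replace them by polynomials in a few autocovariances.

**Lemma A.4.** *In the block model under (C), fix $k$. For every square-integrable $\varphi(\Theta)$ and bounded symmetric kernel $\psi$ of order $k$, there is a block polynomial $\hat G$ of degree at most $k$ with*

$$\mathbb E(\hat G-\varphi)^2\le(1+C_kn^{-1/2})\,\mathbb E(U_\psi-\varphi)^2 .$$

*Proof.* Step 1: Let $z_b$ be the score of block $b$. Define symmetric tensors

$$B_r(\mu)=(k)_r\,\mathbb E_\mu(\psi\,z_1\otimes\dots\otimes z_r),\quad0\le r\le k,\qquad B_{k+1}=0 .$$

Let $\psi_r$ be the completely degenerate component of order $r$ of $\psi$ under $p_\mu$. The variance formula for U-statistics [12] reads

$$\operatorname{var}_\mu U_\psi=\sum_{r=1}^k\binom kr^2\binom nr^{-1}\mathbb E_\mu\psi_r^2 . \tag{12}$$

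The projection of $\psi_r$ onto multilinear forms in $S^{(1)}-\mu,\dots,S^{(r)}-\mu$ has coefficient tensor $B_r/(k)_r$. Write $\|B\|_{\mathsf C}=\|(\mathsf C^{1/2})^{\otimes r}B\|$ and $\tau^2=\mathbb E(U_\psi-\varphi)^2$. Then

$$\tau^2\ge\mathbb E\Big\{(B_0-\varphi)^2+\sum_{r=1}^k\frac{\|B_r\|_{\mathsf C}^2}{r!\,(n)_r}\Big\}. \tag{13}$$

Now let $G$ be a polynomial of degree at most $k$ in $\mu_0,\dots,\mu_{n-1}$. Replacing each monomial by the corresponding statistic $Z$ gives an unbiased block polynomial $\hat G$. Its kernel is affine in each $S^{(b)}$, so the same calculation is exact:

$$\mathbb E(\hat G-\varphi)^2=\mathbb E\Big\{(G-\varphi)^2+\sum_{r=1}^k\frac{\|\nabla^rG\|_{\mathsf C}^2}{r!\,(n)_r}\Big\}. \tag{14}$$

Step 2: The $B_r$ are almost successive derivatives. Differentiating the integral that defines $B_r$ gives $B_{r+1}$, plus $r$ terms in which one factor $z_b$ is replaced by $z_b'$. All these factors are independent and centred, so $\psi$ may be replaced by $\psi_r$ in $B_r$ and in the $r$ extra terms.

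By (12), $\mathbb E_\mu\psi_r^2\le n^r\operatorname{var}_\mu U_\psi$. Lemma A.2(a) bounds the covariance operators of the tensor products by $(C\ell)^r$ and $(C\ell)^{r+1}$. Since $n\ell\le T$ and $\mathbb E\operatorname{var}_\mu U_\psi\le\tau^2$,

$$\mathbb E\|B_{r+1}\|^2\le C_kT^{r+1}\tau^2,\qquad \mathbb E\|\nabla B_r-B_{r+1}\|^2\le C_kT^{r+1}\tau^2/n,\qquad 0\le r\le k. \tag{15}$$

Step 3: Let $\chi$ be the operator on $\mathcal H$ that multiplies lag $h$ by $(1-|h|/n)_+$. It is a contraction, and $\|(I-\chi)v\|_{-1}\le\|v\|/n$. Choose $G$ so that

$$\mathbb E\nabla^rG(\mu)=\chi^{\otimes r}\,\mathbb EB_r(\mu),\qquad 0\le r\le k .$$

These equations determine the coefficients successively from the top degree down, and only lags $|h|<n$ occur.

Put $F_r=\nabla^rG-\chi^{\otimes r}B_r$ and $e_r^2=T^{-r}\mathbb E\|F_r\|^2$. Then $\mathbb EF_r=0$, $F_{k+1}=0$, and

$$\nabla F_r=F_{r+1}-\{\chi^{\otimes r}\otimes(I-\chi)\}B_{r+1}-(\chi^{\otimes r}\otimes I)(\nabla B_r-B_{r+1}).$$

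Apply (7) to each coordinate of $F_r$, sum, and use (15). This gives $e_r\le Ce_{r+1}+C_kn^{-1/2}\tau$. By downward induction,

$$e_r\le C_kn^{-1/2}\tau,\qquad 0\le r\le k. \tag{16}$$

Step 4: On the frequency grid, $\chi$ is convolution with the Fejér weights. These are nonnegative, sum to one, and are at most $C/(\ell nx^2)$ at distance $x$. Splitting at $x=n^{-1/2}$ shows that their first absolute moment is $O(n^{-1/2})$.

The operator $M^{1/2}$ is multiplication by an operator-valued Lipschitz function of frequency. Its commutator with $\chi$ therefore has norm $O(n^{-1/2})$. Thus $\|M^{1/2}\chi M^{-1/2}\|_{\rm op}\le1+Cn^{-1/2}$, and

$$\|\chi^{\otimes r}B_r\|_{\mathsf C}\le(1+C_kn^{-1/2})\|B_r\|_{\mathsf C}.$$

Insert $\nabla^rG=\chi^{\otimes r}B_r+F_r$ in (14). Since $n\ell/T\to1$, we have $\mathbb E\|F_r\|^2_{\mathsf C}/(n)_r\le C_ke_r^2$. The triangle inequality, (13) and (16) complete the proof. ∎

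With $\rho=C/n$, the factor $(1-\rho)^n$ is bounded away from zero. Also, (9) gives $\mathcal M_n-\mathcal M_{n^+}\le C(m/n)\operatorname{var}\varphi$. Lemmas A.2–A.4 thus yield, in the block model and for fixed $k$,

$$\min_{\deg\hat G\le k}\mathbb E(\hat G-\varphi)^2\le\mathcal M_{n^+}(\varphi)+\{C/k+o(1)\}\operatorname{var}\varphi, \tag{17}$$

uniformly in $\varphi$ and in the priors satisfying (C).

**Proof of Theorem 4.1.**

Step 1: In both the observed model and the block model, each block has covariance at most $\kappa I$. For the former, this holds because the map (1) has orthonormal rows. Viewing a block as a $P\times\ell$ matrix, the Gaussian bound for the operator norm gives

$$\Pr\{\|Y_b\|_{\rm op}>\sqrt\kappa(\sqrt P+\sqrt\ell+t)\}\le e^{-t^2/2}. \tag{18}$$

We have $\|\tilde f_b\|_{\rm op}\le Cn^2\|Y_{n+b}\|_{\rm op}^2/P$ and $m\log n=o(\log T)$, so $\mathbb E|\tilde\Phi|^4\le T^{o(1)}$. Moreover $|\hat\Phi|\le|\tilde\Phi|$ and $\min_{\mathcal S}|A-\Phi|\le\kappa$. By Lemma A.1 and Cauchy–Schwarz, passing to the block model changes both sides of the theorem by $o(1)$. We work in that model and condition on the first $n$ blocks, which fixes $\mathcal S$.

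Step 2: The mean $\bar f$ of $\tilde f_b$ is a Fejér average of the matrices $f(j/\ell)$. It lies between $\kappa^{-1}I$ and $\kappa I$, and $\sup_\omega\|\bar f-f\|_{\rm op}\to0$. When $\Phi=\Theta$, independence gives

$$\mathbb E\tilde\Phi=\bar f^{-1}\{I-(I-m^{-1/2}\bar f)^{m+1}\}.$$

In both cases, therefore, $|\mathbb E\tilde\Phi-\Phi|\to0$.

Step 3: Let $\zeta$ be the largest norm of the projection of $\tilde\Phi-\Phi$ onto a space $\mathcal S_k(\mathcal A)+\mathcal S_k(\mathcal A')$. There are at most $\{(2r+2)K\}^{2r+2}n^r$ targets of degree $r$. By (3), these spaces have dimension at most $d=T^{o(1)}$. There are at most $P^{2P}$ of them.

Project each validation block onto the operator norm ball of radius $3\sqrt{\kappa P}$. By (18) and the fourth moment bound, this changes $\tilde\Phi$ by $o(1)$ in mean square. On that ball, $\|\tilde f_b\|_{\rm op}\le Cn^2$, and the map from the block to $\tilde f_b$ is $(Cn^2/P)$-Lipschitz from $\|\cdot\|$ to $|\cdot|$. The modified pilot is thus a $\lambda$-Lipschitz function of a standard Gaussian vector, with $\lambda\le T^{-1+o(1)}$.

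By the Gaussian Poincaré inequality, each of its centred projections has mean squared norm at most $d\lambda^2$. Gaussian concentration, a union bound and Step 2 give

$$\mathbb E\zeta^2\le C\lambda^2(d+P\log P)+o(1)=o(1).$$

Step 4: Let $\hat A$ be the least squares fit. For every $A\in\mathcal S$,

$$|\hat A-\Phi|^2-|A-\Phi|^2\le2\langle\tilde\Phi-\Phi,\hat A-A\rangle\le2\zeta\big(|\hat A-\Phi|+|A-\Phi|\big).$$

Hence $|\hat A-\Phi|\le\min_{\mathcal S}|A-\Phi|+2\zeta$. The final projection does not increase the loss. Squaring and taking expectations proves the theorem. ∎

**Proof of Theorem 4.2.** Take the polynomial in (17). Truncation does not increase its loss. By the first part of Lemma A.1, its truncated risk in the observed model differs by $o(1)$ from that in the block model. By the second part, the Bayes rule of the observed model can be applied to $X'$ at a cost of $o(1)$. Hence

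$$\mathcal M_{n^+}(\varphi)\le\mathbb E\operatorname{var}\big(\varphi\mid X(1),\dots,X(T)\big)+o(1),$$

and (17) gives the result. ∎

**Proof of Theorem 4.3.** Let $\Phi^+$ be the posterior mean of $\Phi$ given $n^+$ blocks of the block model, and let $R^+(f)$ be its risk in that model.

Step 1: Fix $k$. Apply (17) to every entry of every Fourier coefficient $\Phi_h$ with $|h|<n$, and sum. The variances add up to at most $\kappa^2P$. By (4), the omitted lags contribute $O(n^{-4})$ to the loss. We obtain an estimator $A$, with block polynomials as its coefficients, such that in the block model

$$\mathbb E|A-\Phi|^2\le\int R^+d\pi+C/k+o(1). \tag{19}$$

Let $\mathcal A$ be the partition in (S). Replace $A$ by the average of $\sigma^\top A(\sigma Y_1,\dots,\sigma Y_n)\sigma$ over $\sigma\in\mathfrak S(\mathcal A)$. The joint law is invariant and the loss is convex, so (19) still holds. The coefficient tensors of this average are constant on patterns, so it belongs to $\mathcal S_k(\mathcal A)$.

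Thus (19) bounds the mean of $\min_{\mathcal S}|A-\Phi|^2$. This variable is bounded, so Lemma A.1 transfers the bound to the observed model. Theorem 4.1 gives

$$\int\{R(\hat\Phi,f)-R^+(f)\}\,d\pi\le C/k+o(1). \tag{20}$$

The spaces $\mathcal S_k(\mathcal A)$ increase with $k$. If $k\to\infty$, then (20) holds with any fixed integer in place of $k$ on the right, and so holds with right side $o(1)$.

Step 2: We claim that, uniformly over all estimators $\delta$,

$$\int\{R^+(f)-R(\delta,f)\}_+\,d\pi=o(1). \tag{21}$$

Projecting $\delta$ onto the ball $|\delta|\le\kappa$ does not increase its risk at any $f$, so assume that it lies there. Let $\delta'=\delta(X')$. By Lemma A.1, the risks of $\delta$ and $\delta'$ differ by $o(1)$, uniformly in $f$.

Write $\delta'-\Phi^+=xe$, where $x\ge0$ and $|e|=1$, and both are $\mathcal G_{n^+}$-measurable. Completing the square gives

$$|\delta'-\Phi|^2\ge|\Phi^+-\Phi|^2-\langle e,\Phi-\Phi^+\rangle^2 .$$

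The gradient of $\Theta\mapsto\langle e,\Phi\rangle$ has norm at most $\kappa^2P^{-1/2}$. Applying (7) to the posterior shows that $\mathbb E\langle e,\Phi-\Phi^+\rangle^2\le C/(PT)$. This proves (21).

Step 3: Apply (21) with $\delta=\hat\Phi$. Since $x_+=x+(-x)_+$, the bound (20) remains true with the positive part of its integrand. Adding (21) for an arbitrary $\delta$ proves the theorem. ∎

**Proof of Proposition 4.4.** Let $W$ be symmetric with zero diagonal and independent $N(0,s^2/P)$ entries above the diagonal. Let $\pi_0$ be the law of the constant function $\Theta=I+W$, conditioned on $\|W\|_{\rm op}\le3s$. For a small fixed $s$ and large $T$, this prior belongs to $\Pi_T$ and is invariant under all permutations.

Fix $i<j$, and reveal all of $W$ except the sign of $W_{ij}$. Since $\|W\|_{\rm op}\to2s$ in probability, the following event has probability at least $1/5$ for large $T$: both signs satisfy the norm constraint, and $s\le\sqrt P\,|W_{ij}|\le2s$.

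On this event the sign is uniform. The two laws of the data have Kullback–Leibler divergence at most $CTs^2/P$, so for small $s$ their total variation distance is at most $1/2$. Any estimator of $W_{ij}$ then has conditional mean squared error at least $s^2/(2P)$. Summing over the entries bounds the Bayes risk for $\Theta$ away from zero.

An estimator of $f$ can be projected onto $\{\kappa^{-1}I\preceq\cdot\preceq\kappa I\}$ and inverted, which multiplies its loss by at most $\kappa^4$. So the Bayes risk for $f$ is also bounded away from zero. This proves the first assertion.

A point mass at a constant spectrum satisfies (C) and has Bayes risk zero. Since $\pi_0$ is a mixture of such point masses, the second assertion follows.

The prior $\pi_0$ is also a mixture of uniform laws on permutation orbits. For a given orbit, fit $\tilde\Phi$ by least squares over the union of the at most $P!$ lines spanned by the possible values of $\Phi$. The proof of Theorem 4.1 applies to this union, and shows that the risk is $o(1)$, uniformly over orbits. Each orbit prior thus has Bayes risk $o(1)$, while every estimator has average risk at least $2\varepsilon$ under one of them. ∎
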